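\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionM}{Assumption M}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\title{Adaptive polytopic moving horizon estimation under bounded disturbances: a short proof of a corrected stability theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Deniz, Murillo, Sanchez and Giovanini (2019), which asserts robust asymptotic stability of a moving horizon estimator that alternates between states and polytopic mixing parameters. Two scalar examples show that the theorem is false as stated. A corrected version is given a short proof, for the same estimator. It assumes a detectable (i-IOSS) system with additive disturbances, compact convex constraints, uniformly bounded prior weights and a long enough horizon. The error bound acquires a model error term and an arbitrarily small offset, and in general neither can be dropped. If the detectability bounds are linear and all costs have the same order, there is no offset, and the estimate converges whenever the disturbances and the model error vanish.

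\medskip
\noindent\emph{Key words:} moving horizon estimation, polytopic models, smoothing update, robust stability.
\end{abstract}

\section{Introduction}

A controller can seldom measure the whole state of its plant. Moving horizon estimation (MHE) recovers the state by fitting a trajectory to a window of recent outputs, with older data represented by a prior. The basic theoretical question is whether the initial error is forgotten and small disturbances cause only small errors.

For nonlinear systems, detectability is usually expressed as incremental input/output-to-state stability, or i-IOSS \citep{SW97}. The analyses built on it include: i) direct estimates for suitably weighted costs \citep{Ji16,Mu17}; ii) reductions to full information estimation \citep{AR21,Hu21,KM23}; and iii) arguments for time-discounted costs \citep{Sc23,Al25}. The shortest one known to me is that of \citet{Sc23}. It relies on a discounted cost, an exact model, and the \emph{filtering} prior, which is the estimate issued one full horizon earlier. Uncertain models are harder. \citet{MKZ23} show that joint state and parameter estimation can diverge without excitation, and design a practically stable scheme. \citet{Ka26} bounds the error of an iterated estimator with state-dependent linear models without requiring the iteration to converge.

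\citet{D19} describe the system by a convex combination of linear models, and estimate the states and the mixing parameters in turn. Their cost is undiscounted. Their prior is the \emph{smoothing} prior, read off the previous window, with the adaptive weight of \citet{Sa17}. A companion paper treats a known model \citep{D19b}. Theorem~2 of \citet{D19} asserts that the alternating estimator is robustly asymptotically stable (RAS).

That statement is false, so it cannot be proved at its printed strength. What is proved here is the following correction, for the same estimator with any number of iterations and a sufficiently long horizon.
\begin{enumerate}
\item[i)] Under the original hypotheses, the RAS inequality holds once a model error term and an arbitrarily small offset are added. Section~4 shows that both additions are necessary.
\item[ii)] If moreover the i-IOSS bounds are linear and all costs have the same order, no offset is needed. With an exact model this is RAS, with exponential decay. The extra condition holds for every i-IOSS linear system with quadratic costs.
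\end{enumerate}

The proof rests on one comparison. A long window contains an instant at which the estimate is close to the true state. Follow the estimate up to that instant and the true states afterwards. Testing this \emph{spliced} sequence in the current problem gives i), and testing it in the next problem gives ii). No analysis of the dual iteration is needed, and compactness disposes of large disturbances. This replaces the Gronwall argument and the term-by-term expansions of \citet{D19}. I know of no earlier valid stability proof for their estimator.

The ingredients are not new. Selecting a good instant in a long horizon, and adding a storage function to the optimal cost, come from the analysis of predictive control by \citet{Gr05}. Related tools were brought to estimation by \citet{AR21}, and turnpike arguments by \citet{SGM24}. The storage function below is the available storage of \citet{Wi72}; see \citet{ART21} for a general converse theorem. None of these results is invoked in the proofs.

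Section~2 fixes the setting. Section~3 proves the corrected theorem, Section~4 gives the counterexamples, and Section~5 concludes.

\section{Preliminaries and setup}

\subsection{Notation}

The Euclidean norm and its induced matrix norm are written $|\cdot|$. Bold letters are sequences, and $\|\bm z\|_{[i,j]}=\max_{i\le n\le j}|z_n|$, with value $0$ on an empty range. The classes $\K$, $\K_\infty$ and $\mathcal{KL}$ have their usual meaning. Equation $(n)$ of \citet{D19} is cited as (D$n$).

\subsection{Problem statement}

The system is
\begin{equation}\label{sys}
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,
\end{equation}
with $f,h$ continuous and $x_k\in\X$, $w_k\in\W$, $v_k\in\V$ for all $k\ge0$. As in \citet{D19}, these sets are compact and convex and contain $0$ in their interiors. The estimator knows a prior $\bar x_0\in\X$, finitely many vertex models $(A_i,C_i)$, and a prior $\bar\alpha_0$ in the unit simplex $\mathcal A$.

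Let $D$ be the diameter of $\X$. Fix $L>0$ bounding all $|A_i|$ and $|C_i|$, and $\rho>0$ such that $\W$ and $\V$ contain the closed balls of radius $\rho$ about $0$.

For a horizon $N\ge1$, the window at time $k$ runs from $s=\max\{0,k-N\}$ to $k$. Its prior is $\bar x_0$ for $k\le N$, and afterwards
\begin{equation}\label{prior}
\bar x_s=\hat x_{s|k-1},
\end{equation}
where $\hat x_{j|k}$ is the estimate of $x_j$ made at time $k$. The prior weighting $\Gamma_k(z)$ is a power of the weighted norm $|z-\bar x_s|_{P^{-1}}$. The rule (D8) updates $P$ by
\begin{equation}\label{update}
\begin{gathered}
W=P-\frac{P\bar x_s\bar x_s^TP}{1+\bar x_s^TP\bar x_s},\qquad
\theta=1-\frac{|\nu|^2}{\sigma(1+\bar x_s^TP\bar x_s)},\\
P^+=\begin{cases}W/\theta&\text{if }\operatorname{Tr}(W)/\theta\le c_P,\\ W&\text{otherwise.}\end{cases}
\end{gathered}
\end{equation}
Here $\nu$ is the output residual at the start of the window, and $\sigma,c_P>0$ are tuning constants.

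\subsection{Dual estimation formulation}

At each time, two problems are solved alternately. The \emph{state problem} (D10) freezes a vector $\hat\alpha_k\in\mathcal A$, and with it the model $(\hat A_k,\hat C_k)=\sum_i\hat\alpha_{i,k}(A_i,C_i)$. The \emph{residuals} of a sequence $\bm z=(z_s,\dots,z_k)$ are
\[
\hat w_j=z_{j+1}-\hat A_kz_j\quad(j<k),\qquad \hat w_k=0,\qquad \hat v_j=y_j-\hat C_kz_j,
\]
and the problem is
\begin{equation}\label{mhe}
\min_{\bm z}\ \Gamma_k(z_s)+\sum_{j=s}^k\ell(\hat w_j,\hat v_j)
\quad\text{subject to}\quad z_j\in\X,\ \hat w_j\in\W,\ \hat v_j\in\V .
\end{equation}
The \emph{parameter problem} (D11) freezes the states and optimizes the mixing vectors along the window. It penalizes their increments, the resulting residuals, and the distance of the first vector from its prior. That prior is also updated as in \eqref{prior}.

Below, $\hat\alpha_k$ is the vector used in the last solution of \eqref{mhe} at time $k$. That solution has states $\hat x_{j|k}$, residuals $\hat w_{j|k},\hat v_{j|k}$, stage costs $\ell_{j|k}$, total cost $V_k$ and errors $e_{j|k}=\hat x_{j|k}-x_j$.

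Three conventions complete the description. The window grows from time $0$ until it is full, as in \citet{D19b}. The first constraint of (D10) is read as a parametrization of the free state $z_s$, in agreement with (D6). If \eqref{mhe} is infeasible, the estimator may return any sequence in $\X$, and then $V_k:=0$.

\begin{assumption}\label{a1}
$\Gamma_k$ is continuous, and $\underline c_p|z-\bar x_s|^a\le\Gamma_k(z)\le\bar c_p|z-\bar x_s|^a$ on $\X$. The constants $a\ge1$ and $0<\underline c_p\le\bar c_p$ do not depend on $k$ or $N$.
\end{assumption}

This is a hypothesis on the weights met during a run, since \eqref{update} alone does not keep $P^{-1}$ bounded. All bounds below are uniform over the runs that satisfy it with given constants.

\begin{definition}
System \eqref{sys} is i-IOSS if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\K$ such that any two solutions $\bm z,\bm z'$, with any disturbances $\bm\omega,\bm\omega'$, satisfy for all $n\ge0$
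\begin{equation}\label{ioss}
|z_n-z'_n|\le\beta(|z_0-z'_0|,n)+\gamma_1\big(\|\bm\omega-\bm\omega'\|_{[0,n-1]}\big)+\gamma_2\big(\|h(\bm z)-h(\bm z')\|_{[0,n-1]}\big).
\end{equation}
\end{definition}

Every sequence $\bm z$ is a solution, with $\omega_j=z_{j+1}-f(z_j)$. Hence \eqref{ioss} applies to any two sequences.

\begin{assumption}\label{a2}
$\beta(r,n)\le c_\beta r^pn^{-q}$ for $n\ge1$, where $q\ge p\ge0$.
\end{assumption}

\begin{assumption}\label{a3}
$\ell$ is continuous, and there are four $\K_\infty$ functions such that on $\W\times\V$
\[
\underline\gamma_w(|w|)+\underline\gamma_v(|v|)\le\ell(w,v)\le\bar\gamma_w(|w|)+\bar\gamma_v(|v|).
\]
\end{assumption}

The numbering follows \citet{D19}. They also require, in (D18), power bounds on $\gamma_1(6\underline\gamma_w^{-1}(r))$ and $\gamma_2(6\underline\gamma_v^{-1}(r))$, which are not needed here. The next condition is not theirs, and is used only to remove the offset.

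\begin{assumptionM}[matched orders]
The gains $\gamma_1,\gamma_2$ are linear, Assumption~\ref{a2} holds with $p=1$, and the four functions in Assumption~\ref{a3} are positive multiples of $r^a$.
\end{assumptionM}

\begin{definition}
The estimator is RAS if there are $\Phi\in\mathcal{KL}$ and $\pi_w,\pi_v\in\K$ such that, for all admissible initial data and disturbances and all $k\ge0$,
\begin{equation}\label{ras}
|e_{k|k}|\le\Phi(|x_0-\bar x_0|,k)+\pi_w\big(\|\bm w\|_{[0,k-1]}\big)+\pi_v\big(\|\bm v\|_{[0,k]}\big).
\end{equation}
\end{definition}

The range for $\bm v$ in (D21) ends at $k-1$. It has to include $k$, because \eqref{mhe} uses $y_k$. The counterexamples are noise-free and do not depend on this point.

Finally, let $Z_k$ consist of $\bar x_s$ and those points $x_j$, $\hat x_{j|k}$, $\hat x_{j|k-1}$ that are defined for $s\le j\le k$. The \emph{model error} and the total perturbation in the window are
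\begin{equation}\label{delta}
\begin{aligned}
\mu_k&=\max_{z\in Z_k}\max\big\{|f(z)-\hat A_kz|,\ |h(z)-\hat C_kz|\big\},\\
\delta_k&=\max\big\{\|\bm w\|_{[s,k-1]},\ \|\bm v\|_{[s,k]},\ \mu_k\big\}.
\end{aligned}
\end{equation}

\section{Theoretical properties}

\subsection{The last pass of the dual estimation iteration}

Only the optimality of the last state problem is used. Put $\bar\gamma=\bar\gamma_w+\bar\gamma_v$.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a3} hold, and let $2\delta_k\le\rho$.
\begin{enumerate}
\item[(a)] The true states have residuals of norm at most $2\delta_k$. Hence they are feasible, and
\[
V_k\le\bar c_p|x_s-\bar x_s|^a+(N+1)\bar\gamma(2\delta_k).
\]
\item[(b)] For $s\le j<k$,
\[
|\hat x_{j+1|k}-f(\hat x_{j|k})-w_j|\le|\hat w_{j|k}|+2\delta_k,\qquad
|h(\hat x_{j|k})-h(x_j)|\le|\hat v_{j|k}|+2\delta_k.
\]
\item[(c)] If $s\le m<k$ and $L|e_{m|k}|+2\delta_k\le\rho$, then
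\[
\sum_{j=m}^k\ell_{j|k}\le\bar\gamma(L|e_{m|k}|+2\delta_k)+N\bar\gamma(2\delta_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from \eqref{sys}, \eqref{delta} and the triangle inequality. For (c), consider the spliced sequence
\[
(\hat x_{s|k},\dots,\hat x_{m|k},x_{m+1},\dots,x_k).
\]
Its prior cost and its residuals before $m$ are those of the minimizer. After $m$, its residuals are those of the true states. At $m$, they differ from the latter by $-\hat A_ke_{m|k}$ and $-\hat C_ke_{m|k}$. The sequence is therefore feasible. Compare its cost with $V_k$ and cancel the common terms.
\end{proof}

\subsection{Robust stability}

\begin{theorem}\label{main}
In the setting of Section~2, let \eqref{sys} be i-IOSS and let Assumptions~\ref{a1} and~\ref{a3} hold. The vectors $\hat\alpha_k\in\mathcal A$ may be arbitrary. In particular, they may come from any number of dual iterations.
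\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is $\mathcal N$ such that, for each $N\ge\mathcal N$, some constant $K$ satisfies
\begin{equation}\label{practical}
|e_{k|k}|\le K\,2^{-k}|x_0-\bar x_0|+K\delta_k+\varepsilon\qquad(k\ge0).
\end{equation}
\item[(ii)] Let Assumption~M hold as well. There are $\mathcal N$ and $\lambda\in(0,1)$ such that, for each $N\ge\mathcal N$, some constant $K$ and some $\phi\in\K$ satisfy
\begin{equation}\label{exact}
|e_{k|k}|^a\le K\lambda^k|x_0-\bar x_0|^a+\sum_{i=0}^k\lambda^{k-i}\phi(\delta_i)\qquad(k\ge0).
\end{equation}
Consequently \eqref{ras} holds with one more term $\pi_\mu(\|\bm\mu\|_{[0,k]})$, where $\pi_\mu\in\K$, and $e_{k|k}\to0$ whenever $w_k,v_k,\mu_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $\chi(r)=\gamma_1(\underline\gamma_w^{-1}(r)+2r)+\gamma_2(\underline\gamma_v^{-1}(r)+2r)$. If $2\delta_k\le\rho$, then \eqref{ioss} and Lemma~\ref{lem}(b) give, for $s\le i\le j\le k$,
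\begin{equation}\label{detect}
|e_{j|k}|\le\beta(|e_{i|k}|,j-i)+\chi\big(\max\{\delta_k,\ell_{i|k},\dots,\ell_{j-1|k}\}\big).
\end{equation}
Choose $\kappa>0$ with $\chi(\kappa)\le\varepsilon/2$, and put $B=\bar c_pD^a+\kappa$. Then choose $\eta\in(0,\varepsilon]$ and integers $M,n\ge1$ such that
\[
2L\eta\le\rho,\qquad\bar\gamma(2L\eta)\le\kappa/2,\qquad\beta(D,M)\le\eta/2,\qquad\chi(B/n)\le\eta/2 .
\]
Fix $N\ge\mathcal N:=(n+1)M$. Take $0<\delta_*\le\min\{\kappa,B/n,L\eta/2\}$ with $(N+1)\bar\gamma(2\delta_*)\le\kappa/2$.

Suppose $k\ge N$ and $\delta_k\le\delta_*$. Lemma~\ref{lem}(a) gives $V_k\le B$. So one of the first $n$ disjoint blocks of $M$ consecutive stages costs at most $B/n$. The index $m$ just after that block satisfies $m\le k-M$, and $|e_{m|k}|\le\eta$ by \eqref{detect}. By Lemma~\ref{lem}(c), the stages from $m$ onwards cost at most $\kappa$. Applying \eqref{detect} to the last $M$ steps gives $|e_{k|k}|\le\varepsilon$.

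Suppose $k<N$ and both $\delta_k$ and $|x_0-\bar x_0|$ are at most $\delta_*$. As $\delta_*\to0$, Lemma~\ref{lem}(a) makes $V_k$ uniformly small, and with it $|e_{0|k}|\le\delta_*+(V_k/\underline c_p)^{1/a}$. After decreasing $\delta_*$, \eqref{detect} again gives $|e_{k|k}|\le\varepsilon$.

In every other case, the trivial bound $|e_{k|k}|\le D$ gives \eqref{practical} with $K=2^ND/\delta_*$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $E_s=|x_s-\bar x_s|^a$. The constants $c,c_0,c_1,c_2$ do not depend on $N$, whereas $\phi\in\K$ may. Both $c$ and $\phi$ may change from line to line. For fixed $N$, all errors and costs are bounded. An upper bound consisting of a nonnegative term plus $\phi(\delta)$ therefore needs proof only for small $\delta$, since enlarging $\phi$ covers the rest.

\emph{Step 1: a storage function.} For two sequences $\bm z,\bm z'$ in $\X$, with disturbances $\bm\omega,\bm\omega'$, put
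\[
\xi_j=|z_j-z'_j|^a,\qquad r_j=|\omega_j-\omega'_j|^a+|h(z_j)-h(z'_j)|^a .
\]
By \eqref{ioss} and Assumption~M, $\xi_j\le c\,i^{-a}\xi_{j-i}+c(r_{j-i}+\dots+r_{j-1})$ for $1\le i\le j$. Fix $M$ with $cM^{-a}\le\frac12$, take $i=\min\{j,M\}$, and sum over $j$. Absorbing $\frac12\sum\xi_j$ into the left side gives, for all $n\ge0$,
\begin{equation}\label{sum}
\sum_{j=0}^n\xi_j-c_0\sum_{j=0}^{n-1}r_j\le c_0\,\xi_0 .
\end{equation}
Let $S(z_0,z'_0)$ be the supremum of the left side over all $n\ge0$ and all continuations in $\X$. The choice $n=0$, inequality \eqref{sum}, and splitting off the first step give, respectively, the three inequalities
\begin{equation}\label{storage}
\xi_0\le S(z_0,z'_0)\le c_0\xi_0,\qquad S(z_1,z'_1)\le S(z_0,z'_0)-\xi_0+c_0r_0 .
\end{equation}

\emph{Step 2: one window.} Apply \eqref{sum} to the estimated and the true states. Lemma~\ref{lem}(b) gives $r_j\le c\,\ell_{j|k}+c\,\delta_k^a$, and Assumption~\ref{a1} gives $|e_{s|k}|^a\le c(E_s+V_k)$. With Lemma~\ref{lem}(a), we obtain for all $k\ge0$
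\begin{equation}\label{window}
V_k+\sum_{j=s}^k|e_{j|k}|^a\le cE_s+\phi(\delta_k).
\end{equation}

\emph{Step 3: the next window.} Let $k\ge N$, and put
\[
\Delta=\max\{\delta_k,\delta_{k+1}\},\qquad g=\Gamma_k(\hat x_{s|k})+\ell_{s|k}.
\]
By \eqref{window}, some $m$ with $s<m\le k$ has $|e_{m|k}|^a\le cE_s/N+\phi(\Delta)$. Since $E_s\le D^a$, taking $N$ large and then $\Delta$ small ensures $L|e_{m|k}|\le\rho$. In the problem at time $k+1$, consider
\[
\bm z=(\hat x_{s+1|k},\dots,\hat x_{m|k},x_{m+1},\dots,x_{k+1}).
\]
By \eqref{prior}, this sequence starts exactly at the new prior. At its points $\hat x_{j|k}$, the old and the new model are both within $\Delta$ of $f$ and $h$. So each residual of $\bm z$ is within $2\Delta$ of the corresponding entry of
\[
u_j=\begin{cases}
(\hat w_{j|k},\hat v_{j|k}),&j<m,\\
-(\hat A_{k+1}e_{m|k},\hat C_{k+1}e_{m|k}),&j=m,\\
(0,0),&j>m,
\end{cases}
\]
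and every $u_j$ lies in $\W\times\V$.

To meet the constraints, replace $\bm z$ by $(1-\tau)\bm z+\tau\bm x$, where $\tau=2\Delta/\rho\le1$. Residuals are affine in the sequence, so the new ones are within $2\Delta=\tau\rho$ of the entries of $(1-\tau)u_j$. By convexity of $\X,\W,\V$, the new sequence is feasible. Its prior cost is at most $\bar c_p(\tau D)^a$. Since $\ell$ is uniformly continuous on $\W\times\V$ and $\ell(u_m)\le c|e_{m|k}|^a$,
\begin{equation}\label{shift}
V_{k+1}\le\sum_{j=s+1}^{k+1}\ell(u_j)+\phi(\Delta)\le V_k-g+\frac cNE_s+\phi(\Delta).
\end{equation}

\emph{Step 4: decrease.} Consecutive priors satisfy
\begin{align*}
\bar x_{s+1}-f(\bar x_s)&=\hat w_{s|k}+\hat A_k(\hat x_{s|k}-\bar x_s)+[\hat A_k\bar x_s-f(\bar x_s)],\\
y_s-h(\bar x_s)&=\hat v_{s|k}+\hat C_k(\hat x_{s|k}-\bar x_s)+[\hat C_k\bar x_s-h(\bar x_s)].
\end{align*}
The brackets, $w_s$ and $v_s$ all have norm at most $\Delta$. For the sequence of priors paired with the true states, the lower bounds on $\Gamma_k$ and $\ell$ therefore give $c_0r_s\le c_1g+\phi(\Delta)$. Define
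\[
Y_s=S(\bar x_s,x_s)+c_1V_{s+N}.
\]
Add $c_1$ times \eqref{shift} to the last inequality of \eqref{storage}. The terms in $g$ cancel, and for $N$ large,
\[
Y_{s+1}\le Y_s-\tfrac12E_s+\phi(\Delta).
\]
By \eqref{storage} and \eqref{window}, $E_s\le Y_s\le c_2E_s+\phi(\delta_k)$ with $c_2\ge1$. Hence
\[
Y_{s+1}\le\lambda Y_s+\phi(\Delta),\qquad\lambda=1-\frac1{2c_2},
\]
first for small $\Delta$ and then for all $\Delta$. Iterate from $Y_0\le c_2E_0+\phi(\delta_N)$, using $\phi(\Delta)\le\phi(\delta_k)+\phi(\delta_{k+1})$, and insert $E_s\le Y_s$ into \eqref{window}. This proves \eqref{exact} for $k\ge N$, with $K=c\lambda^{-N}$. For $k<N$, it follows from \eqref{window} directly.

Taking $a$-th roots gives the extended form of \eqref{ras}, with $\Phi(r,k)=(K\lambda^k)^{1/a}r$ and $\pi_w=\pi_v=\pi_\mu=(\phi/(1-\lambda))^{1/a}$. If $\delta_k\to0$, the sum in \eqref{exact} tends to $0$.
\end{proof}

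\begin{remark}
Suppose \eqref{sys} is linear and i-IOSS, with $(A,C)=\sum_i\alpha_i(A_i,C_i)$, and the costs are positive definite quadratic forms. Unobservable modes decay by \eqref{ioss}, so $A-GC$ is Schur stable for some $G$. Writing $A=(A-GC)+GC$ gives \eqref{ioss} with linear gains and an exponential $\beta$. Thus Assumption~M holds with $a=2$. Moreover $\mu_k\le LD\sum_i|\hat\alpha_{i,k}-\alpha_i|$, so the extra term is controlled by the parameter error.
\end{remark}

\begin{remark}
The argument of \citet{D19} itself arrives at a bound with an offset $\overline\Phi_\alpha$. On a compact set, some offset is automatic. Part (i) gives a bound of that form whose offset is $\varepsilon+K\sup_k\mu_k$. Note that $K$ and $\phi$ depend on $N$. Nothing here asserts that $\mu_k$ becomes small, and the next section shows that it need not.
\end{remark}

\section{Examples and results}

\begin{proposition}
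For every horizon and every number of dual iterations, each example below satisfies the hypotheses of Theorem~2 of \citet{D19} along a noise-free run whose error is a nonzero constant. Assumption~M holds in the first example, and $\mu_k\equiv0$ in the second.
\end{proposition}

Such a run contradicts \eqref{ras}, even if $\Phi$ may also depend on $|\alpha_0-\bar\alpha_0|$. It also contradicts convergence under vanishing disturbances. The rest of this section proves the proposition.

Both examples use the scalar system
\[
x_{k+1}=x_k+w_k,\qquad y_k=x_k+v_k,\qquad\X=\W=\V=[-1,1].
\]
Since $f=h$, it is i-IOSS with $\beta(r,n)=r/(1+n)$ and $\gamma_1(r)=\gamma_2(r)=2r$, also in the maximum form (D15). Assumption~\ref{a2} holds with $p=q=1$. The stage costs below are sums of powers, so Assumption~\ref{a3} and (D18) hold.

Take $\bm w=\bm v=0$, $\bar x_0=0$ and $x_0\in(0,\frac12]$, so that $y_k\equiv x_0$. In \eqref{update}, start from $P=1$ and take $\sigma=1$ and $1<c_P<1/(1-x_0^2)$. While the estimates are zero, $W=1$ and $\theta=1-x_0^2$, so $P$ stays equal to $1$. Assumption~\ref{a1} then holds, including its sharper form (D14). It remains to show, by induction over times and iterations, that the estimates stay zero.

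\subsection{Unknown linear system}

Let $(A_1,C_1)=(2,2)$ and $(A_2,C_2)=(0,0)$. The system is the midpoint of this polytope. Every model in it has $A=C$, and is therefore i-IOSS with the gains above. Use positive definite quadratic costs, with $\ell(w,v)=w^2+v^2$ in \eqref{mhe}, and take $\bar\alpha_0=(0,1)$.

With the model $(0,0)$ and the prior $0$, the cost in \eqref{mhe} is $\sum_{j=s}^k(z_j^2+x_0^2)$. Its unique minimizer is $\bm z=0$. With the states frozen at $0$, the residuals do not depend on the mixing vectors. The parameter problem therefore returns its prior $(0,1)$, whatever positive definite weights it uses. Neither step ever moves, and $|e_{k|k}|=x_0$ for all $k$.

Taking $x_0=\frac12$ shows that the model error cannot be removed from either part of Theorem~\ref{main}. The example also locates a gap in the original argument. That argument removes $\overline\Phi_\alpha$ by letting the ratio of the last cost to the first tend to zero with the number of iterations. Here the ratio is always $1$.

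\subsection{Example 2: exact model with unmatched costs}

Take the single vertex $(A_1,C_1)=(1,1)$, so that $\mu_k\equiv0$. Let
\[
\Gamma_k(z)=|z-\bar x_s|_{P^{-1}},\qquad\ell(w,v)=|w|+v^2,\qquad x_0=\frac1{4(N+1)} .
\]
Suppose the prior is $0$, and write $t=\|\bm z\|_{[s,k]}$. The cost of $\bm z$ exceeds that of the zero sequence by
\[
|z_s|+\sum_{j=s}^{k-1}|z_{j+1}-z_j|+\sum_{j=s}^k(z_j^2-2x_0z_j)\ \ge\ t-2(N+1)x_0t=\frac t2 .
\]
So $\bm z=0$ is the unique minimizer, and $|e_{k|k}|=x_0$ for all $k$. This completes the proof of the proposition.

If $c_P>1$ is instead fixed independently of $N$, then $P$ stays in $[1,c_P]$, and the same computation works with $x_0$ divided by $\sqrt{c_P}$. Hence no horizon allows $\varepsilon=0$ in \eqref{practical}. There is no parameter to identify in this example, so solving for states and parameters jointly would not help.

\section{Conclusions}

The adaptive polytopic estimator is not RAS under the hypotheses of \citet{D19}. The alternation can stall at a wrong model, and costs of different orders can leave a small error uncorrected. Under those hypotheses and with a long horizon, splicing the estimate onto the true trajectory proves the RAS bound up to the model error and an arbitrarily small offset. Under Assumption~M, the same splice removes the offset. Making the model error vanish requires further hypotheses, which are not studied here.

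\begin{thebibliography}{99}

\bibitem[Alessandri(2025)]{Al25}
Alessandri, A. (2025). Robust moving horizon estimation for nonlinear systems: From perfect to imperfect optimization. \emph{Automatica} 175, 112187.

\bibitem[Allan and Rawlings(2021)]{AR21}
Allan, D. A. and Rawlings, J. B. (2021). Robust stability of full information estimation. \emph{SIAM J. Control Optim.} 59, 3472--3497.

\bibitem[Allan et~al.(2021)]{ART21}
Allan, D. A., Rawlings, J. B. and Teel, A. R. (2021). Nonlinear detectability and incremental input/output-to-state stability. \emph{SIAM J. Control Optim.} 59, 3017--3039.

\bibitem[Deniz et~al.(2019a)]{D19}
Deniz, N., Murillo, M., Sanchez, G. and Giovanini, L. (2019a). Adaptive polytopic estimation for nonlinear systems under bounded disturbances using moving horizon. arXiv:1906.10040.

\bibitem[Deniz et~al.(2019b)]{D19b}
Deniz, N., Murillo, M., Sanchez, G., Genzelis, L. and Giovanini, L. (2019b). Robust stability of moving horizon estimation for nonlinear systems with bounded disturbances using adaptive arrival cost. arXiv:1906.01060.

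\bibitem[Grimm et~al.(2005)]{Gr05}
Grimm, G., Messina, M. J., Tuna, S. E. and Teel, A. R. (2005). Model predictive control: For want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automat. Control} 50, 546--558.

\bibitem[Hu(2021)]{Hu21}
Hu, W. (2021). Generic stability implication from full information estimation to moving-horizon estimation. arXiv:2105.10125.

\bibitem[Ji et~al.(2016)]{Ji16}
Ji, L., Rawlings, J. B., Hu, W., Wynn, A. and Diehl, M. (2016). Robust stability of moving horizon estimation under bounded disturbances. \emph{IEEE Trans. Automat. Control} 61, 3509--3514.

\bibitem[Kamaldar(2026)]{Ka26}
Kamaldar, M. (2026). Nonlinear moving-horizon estimation using state- and control-dependent models. arXiv:2604.00309.

\bibitem[Kn\"ufer and M\"uller(2023)]{KM23}
Kn\"ufer, S. and M\"uller, M. A. (2023). Nonlinear full information and moving horizon estimation: Robust global asymptotic stability. \emph{Automatica} 150, 110603.

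\bibitem[M\"uller(2017)]{Mu17}
M\"uller, M. A. (2017). Nonlinear moving horizon estimation in the presence of bounded disturbances. \emph{Automatica} 79, 306--314.

\bibitem[Muntwiler et~al.(2023)]{MKZ23}
Muntwiler, S., K\"ohler, J. and Zeilinger, M. N. (2023). MHE under parametric uncertainty -- Robust state estimation without informative data. arXiv:2312.14049.

\bibitem[S\'anchez et~al.(2017)]{Sa17}
S\'anchez, G., Murillo, M. and Giovanini, L. (2017). Adaptive arrival cost update for improving moving horizon estimation performance. \emph{ISA Trans.} 68, 54--62.

\bibitem[Schiller et~al.(2023)]{Sc23}
Schiller, J. D., Muntwiler, S., K\"ohler, J., Zeilinger, M. N. and M\"uller, M. A. (2023). A Lyapunov function for robust stability of moving horizon estimation. \emph{IEEE Trans. Automat. Control} 68, 7466--7481.

\bibitem[Schiller et~al.(2024)]{SGM24}
Schiller, J. D., Gr\"une, L. and M\"uller, M. A. (2024). Optimal state estimation: Turnpike analysis and performance results. arXiv:2409.14873.

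\bibitem[Sontag and Wang(1997)]{SW97}
Sontag, E. D. and Wang, Y. (1997). Output-to-state stability and detectability of nonlinear systems. \emph{Systems Control Lett.} 29, 279--290.

\bibitem[Willems(1972)]{Wi72}
Willems, J. C. (1972). Dissipative dynamical systems. Part I: General theory. \emph{Arch. Rational Mech. Anal.} 45, 321--351.

\end{thebibliography}

\end{document}
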